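\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EY}{\mathbf{E}_s}
\newcommand{\PY}{\mathbf{P}_s}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\event}{\mathcal{E}_{\varepsilon}}
\newcommand{\mgn}{\mathfrak{M}}
\newcommand{\spin}{\boldsymbol{\sigma}}

\begin{document}

\title{An elementary proof of the overlap formula for a spherical spin glass\\ with microscopic external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 2-spin spherical Sherrington--Kirkpatrick model with GOE couplings, at a fixed temperature $0<T<1$, in a Gaussian external field of strength $HN^{-1/2}$ with $H$ fixed. Baik, Collins-Woodfin, Le Doussal and Wu predicted the moment generating function of the overlap between a spin and the field. Collins-Woodfin proved their formula using contour integrals, eigenvalue rigidity and level repulsion. We give a short proof that needs none of these. Solving the spherical constraint for one coordinate reduces the formula to the mean and variance of a sum of squares of independent Gaussians. The required eigenvalue estimates follow from two integrations by parts. The formula is obtained on the same event as in the original theorem, uniformly for bounded real arguments. For each value $0<\ep<1/3$ of the parameter in that event, the relative error improves from $N^{-1/21+\ep/7}$ to $N^{-1/3+\ep+o(1)}$.
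\end{abstract}

\section{Introduction}

\subsection{Model set-up and notations}

Let $M$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE). Thus $M$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, of variance $2/N$ on the diagonal and $1/N$ above it. Let $\mathbf g$ be a standard Gaussian vector in $\R^N$, independent of $M$. The spherical Sherrington--Kirkpatrick (SSK) model with field strength $h$ has Hamiltonian
\begin{equation}
\mathcal H(\spin)=-\frac12\,\spin\cdot M\spin-h\,\mathbf g\cdot\spin,
\qquad \spin\in\R^N,\quad \|\spin\|=\sqrt N .
\end{equation}
At temperature $T=1/\beta$, its Gibbs measure has density proportional to $e^{-\beta\mathcal H}$ with respect to surface measure on the sphere. We write $\langle\cdot\rangle$ for Gibbs averages, and $\PP,\E$ for probability and expectation over the disorder $(M,\mathbf g)$. The quantity we study is the overlap with the external field,
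\begin{equation}
\mgn=\frac{\mathbf g\cdot\spin}{N}.
\end{equation}

Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $M$, which are almost surely distinct, and let $\mathbf u_1,\dots,\mathbf u_N$ be orthonormal eigenvectors, chosen as functions of $M$. Put
\begin{equation}
n_i=\mathbf g\cdot\mathbf u_i,\qquad d_i=\lambda_1-\lambda_i .
\end{equation}
Conditionally on $M$, the $n_i$ are independent standard Gaussians.

\subsection{Background}

Kosterlitz, Thouless and Jones \cite{KTJ} introduced the SSK model and expressed its partition function as a contour integral. Much of the later work starts from that expression. In the absence of a field, Baik and Lee \cite{BL} used it to find the fluctuations of the free energy, and Landon and Sosoe \cite{LS1} used it to find those of the overlap of two replicas at low temperature.

Fields that vanish as $N\to\infty$ were treated by Landon and Sosoe \cite{LS2} and by Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW}. For $T<1$ and the microscopic scaling $h\sim N^{-1/2}$, the latter authors predicted that $\sqrt N\mgn$ behaves under the Gibbs measure like a Gaussian plus an independent two-valued variable. Collins-Woodfin \cite{CW} proved this with explicit bounds on the error and on the exceptional probability. Hers is the only earlier proof of that theorem known to us. Its main difficulty is that the saddle point of the contour integral lies at distance about $1/N$ from a branch point.

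Gaussian descriptions of measures on the sphere also have a long history. For fixed disorder, the Gibbs measure is a Fisher--Bingham distribution. Kume and Wood \cite{KW} express the normalizing constant of such a distribution through the density of a weighted sum of noncentral chi-squared variables, and Kent \cite{Kent} gives expansions for highly concentrated Bingham distributions. Du and Huang \cite{DH} analyze the SSK model at $T=1$, $h=0$ as a Gaussian vector conditioned on its norm. Closest in spirit to our argument is the work of Lukkarinen \cite{Luk} on Berlin--Kac spherical models. He shows, without oscillatory integrals, that the modes outside the condensate are nearly independent Gaussians, with variances inversely proportional to the energy gaps. We use the same picture, with $\mathbf u_1$ as the condensate.

Our eigenvalue estimates use integration by parts in the joint eigenvalue density, that is, loop equations. This is a standard method. See Johansson \cite{Joh}, and see Bourgade, Mody and Pain \cite{BMP} for its use at optimal scales. Inverse gaps at the top eigenvalue were studied directly from the joint density by Gorin and Shkolnikov \cite{GS}, and the limit law of their centered sum was found in \cite{LS1}.

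\subsection{Scope and organization of this paper}

We reprove the main theorem of \cite{CW}, including its probability bound, without using any lemma from that paper. The only random matrix inputs are the GOE eigenvalue density and the textbook inequalities $\E\lambda_1\le2$ and $\Var\lambda_1\le 2/N$.

Two observations keep the proof short. First, a loop equation at the \emph{random} point $\lambda_1+N^{-2/3}$, together with the exact mean of $\sum_{i\ge2}1/d_i$, controls all the eigenvalue sums that occur. Second, the singular Jacobian produced by eliminating the $\mathbf u_1$ coordinate has integral at most $\pi$ in the $\mathbf u_2$ coordinate, so Chebyshev's inequality is enough to handle it.

Section \ref{sec:results} states the theorem. Section \ref{sec:prelim} contains the Gaussian representation and the estimates on the disorder. Section \ref{sec:proof} proves the theorem, using a bound on the Jacobian term that is established in Section \ref{sec:equator}.

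\section{Summary of main theorem}\label{sec:results}

The theorem describes the Gibbs distribution of $\mgn$ for each disorder sample in an event $\event$. This is the event used in \cite{CW}. It restricts $n_1$ and a few sums of inverse powers of the gaps $d_i$, and it is written out in Section \ref{sec:event}.

\begin{theorem}\label{thm:main}
Fix $0<T<1$, $H\ge0$, $L>0$ and $0<\ep<\frac13$, and let $h=HN^{-1/2}$. There are deterministic constants $C$ and $N_0$ such that the following holds for $N\ge N_0$. We have
\begin{equation}\label{eq:prob}
\PP(\event)\ge 1-27N^{-\ep/4}\ge 1-N^{-\ep/10}.
\end{equation}
On $\event$, for all $\xi\in[-L,L]$,
\begin{equation}\label{eq:main}
\langle e^{\xi\sqrt N\mgn}\rangle
=e^{H\xi+\frac{T\xi^2}{2}}\,
\frac{\cosh\left((H+T\xi)|n_1|\frac{\sqrt{1-T}}{T}\right)}
{\cosh\left(H|n_1|\frac{\sqrt{1-T}}{T}\right)}\,\bigl(1+\theta_N(\xi)\bigr),
\end{equation}
where
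\begin{equation}\label{eq:error}
|\theta_N(\xi)|\le Ce^{C|n_1|}N^{-\frac13+\ep}\le N^{-\frac1{21}+\frac\ep7}.
\end{equation}
\end{theorem}

The rightmost bounds in \eqref{eq:prob} and \eqref{eq:error} give \cite[Theorem 2.1]{CW}. Since $n_1^2<\ep\log N$ on $\event$, the middle expression in \eqref{eq:error} is $N^{-1/3+\ep+o(1)}$.

The main term of \eqref{eq:main} is the moment generating function of a Gaussian of mean $H$ and variance $T$ plus an independent variable with values $\pm|n_1|\sqrt{1-T}$. In our proof the two values come from the two hemispheres with poles $\pm\mathbf u_1$, and the Gaussian comes from the other $N-1$ coordinates.

\subsection{Application to magnetization and susceptibility}

Convexity turns Theorem \ref{thm:main} into an estimate of the magnetization $\langle\mgn\rangle$. Take $L=1$ and work on $\event$ with $N$ large. Let $\Lambda(\xi)$ and $\Lambda_0(\xi)$ be the logarithms of the left side and of the main term of \eqref{eq:main}, and let $\tau=(2Ce^{C|n_1|}N^{-1/3+\ep})^{1/2}\le1$. Both functions vanish at $0$. On $[-1,1]$ they satisfy $|\Lambda-\Lambda_0|\le\tau^2$ and $0\le\Lambda_0''\le1+n_1^2$. Since $\Lambda$ is convex, $\Lambda'(0)$ lies between $-\Lambda(-\tau)/\tau$ and $\Lambda(\tau)/\tau$, and hence within $(2+n_1^2)\tau$ of $\Lambda_0'(0)$. That is,
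\begin{equation}
\sqrt N\langle\mgn\rangle=H+|n_1|\sqrt{1-T}\,\tanh\left(H|n_1|\frac{\sqrt{1-T}}{T}\right)+O\bigl(N^{-\frac16+\frac\ep2+o(1)}\bigr).
\end{equation}
For fixed $H>0$, division by $H$ recovers the formula of \cite{BCLW,CW} for the susceptibility $\langle\mgn\rangle/h$.

\subsection{Comparison with the proof in \cite{CW}}

The proof in \cite{CW} has an analytic part and a random matrix part, and we replace both.

The analytic part locates two saddle points and compares the values of the exponent there. It then approximates the integrand near the branch point, evaluates a Bessel integral, and bounds the tails along a further deformed contour. Here the exponential and the hyperbolic cosine are already visible in an exact real formula (Lemma \ref{lem:rep}). What remains is to replace one concentrated random variable by the constant $T$.

The random matrix part of \cite{CW} relies on the rigidity theorem for all eigenvalues and on a level repulsion estimate at the edge, quoted from \cite{LS1}. Both are replaced by Lemma \ref{lem:gaps}, which we prove in full.

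\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian representation}

Fix the disorder. The coordinates $x_i=\spin\cdot\mathbf u_i/\sqrt N$ form a unit vector, and $\sqrt N\mgn=\sum_i n_ix_i$. Set
\begin{equation}
v_i=\frac{T}{Nd_i},\qquad 2\le i\le N .
\end{equation}
Using $\sum_ix_i^2=1$ and $h=HN^{-1/2}$, we have
\[
-\beta\mathcal H(\spin)=\frac{\beta N\lambda_1}{2}-\sum_{i=2}^N\frac{x_i^2}{2v_i}+\beta H\sum_{i=1}^Nn_ix_i .
\]
Therefore, with $\dd S$ denoting surface measure,
\begin{equation}\label{eq:ratio}
\langle e^{\xi\sqrt N\mgn}\rangle=\frac{Z(\beta H+\xi)}{Z(\beta H)},
\qquad
Z(s):=\int_{\|x\|=1}\exp\left(-\sum_{i=2}^N\frac{x_i^2}{2v_i}+s\sum_{i=1}^Nn_ix_i\right)\dd S(x).
\end{equation}

For real $s$, let $Y_2,\dots,Y_N$ be independent Gaussians with means $\mu_i=sn_iv_i$ and variances $v_i$, and let
\[
R=\sum_{i=2}^NY_i^2 .
\]
We write $\PY$, $\EY$ and $\Var_s$ for probability, expectation and variance over these auxiliary variables, with the disorder held fixed.

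\begin{lemma}\label{lem:rep}
Define $F_s(r)=\cosh(sn_1\sqrt{1-r})/\sqrt{1-r}$ for $0\le r<1$, and $F_s(r)=0$ for $r\ge1$. Then
\begin{equation}\label{eq:rep}
Z(s)=c_N\exp\left(\frac{s^2}{2}\sum_{i=2}^Nn_i^2v_i\right)\EY F_s(R),
\end{equation}
where $c_N=2\prod_{i=2}^N\sqrt{2\pi v_i}$ does not depend on $s$.
\end{lemma}

\begin{proof}
Parametrize the two hemispheres by $y=(x_2,\dots,x_N)$ in the open unit ball. Then $x_1=\pm\sqrt{1-\|y\|^2}$ and $\dd S=\dd y/\sqrt{1-\|y\|^2}$. Adding the two contributions gives
\[
Z(s)=2\int_{\R^{N-1}}F_s(\|y\|^2)\prod_{i=2}^N\exp\left(-\frac{x_i^2}{2v_i}+sn_ix_i\right)\dd y .
\]
Completing the square in each factor yields \eqref{eq:rep}.
\end{proof}

\subsection{Preliminaries from random matrix theory}

\subsubsection*{Classical facts}

On the chamber $W=\{\lambda_1>\dots>\lambda_N\}$, the eigenvalues have density \cite[Theorem 2.5.2]{AGZ}
\begin{equation}\label{eq:density}
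\rho(\lambda)=\mathrm{const}\cdot\prod_{i<j}(\lambda_i-\lambda_j)\,\exp\left(-\frac N4\sum_{i}\lambda_i^2\right).
\end{equation}
We also use
\begin{equation}\label{eq:top}
\E\lambda_1\le2,\qquad \Var\lambda_1\le\frac2N .
\end{equation}
The first bound is the Sudakov--Fernique comparison of the processes $x\cdot Mx$ and $2\,\mathbf g\cdot x/\sqrt N$ on the unit sphere, whose increments have variances $\frac4N(1-(x\cdot y)^2)\le\frac8N(1-x\cdot y)$; see \cite[Theorem II.11]{DS}. The second is the Gaussian Poincar\'e inequality. Indeed, $M$ has the law of $(J+J^{\mathsf T})/\sqrt{2N}$ for a matrix $J$ of independent standard Gaussians, and $\lambda_1$ is a $\sqrt{2/N}$-Lipschitz function of the entries of $J$.

\subsubsection*{Sums of inverse gaps}

\begin{lemma}\label{lem:gaps}
Let $A=\sum_{i=2}^Nd_i^{-1}$ and $B=\bigl(\sum_{i=2}^Nd_i^{-2}\bigr)^{1/2}$. For every $N\ge2$,
\[
\E|A-N|\le10N^{2/3}\qquad\text{and}\qquad \E B\le10N^{2/3}.
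\]
\end{lemma}

\begin{proof}
Let $f=(f_1,\dots,f_N)$ be a smooth vector field on $\overline W$ that is bounded and has bounded first derivatives. The density $\rho$ is a polynomial times a Gaussian, and it vanishes on $\partial W$. Hence $\int_W\operatorname{div}(\rho f)=0$, which by \eqref{eq:density} reads
\begin{equation}\label{eq:ibp}
\E\left[\sum_i\partial_if_i+\sum_{i<j}\frac{f_i-f_j}{\lambda_i-\lambda_j}-\frac N2\sum_i\lambda_if_i\right]=0 .
\end{equation}
Every term is integrable, because $\rho$ contains each factor $\lambda_i-\lambda_j$. We apply \eqref{eq:ibp} twice.

The choice $f=(1,0,\dots,0)$ gives
\begin{equation}\label{eq:meanA}
\E A=\frac N2\,\E\lambda_1\le N .
\end{equation}

For the second choice, let $\eta=N^{-2/3}$ and $z=\lambda_1+\eta$, and put
\[
f_i=\frac1{z-\lambda_i}=\frac1{d_i+\eta},\qquad G=\sum_{i=1}^Nf_i,\qquad Q=\sum_{i=1}^Nf_i^2 .
\]
The component $f_1=\eta^{-1}$ is constant, while $\partial_if_i=f_i^2$ for $i\ge2$. Also $f_i-f_j=(\lambda_i-\lambda_j)f_if_j$ and $\lambda_if_i=zf_i-1$. The three sums in \eqref{eq:ibp} are therefore $Q-\eta^{-2}$, $\frac12(G^2-Q)$ and $zG-N$. Rearranging, we get
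\begin{equation}\label{eq:loop}
\E Q+X^2=2\eta^{-2}+N\,\E[(z-2)G],\qquad\text{where } X:=\bigl(\E(G-N)^2\bigr)^{1/2}.
\end{equation}
Note that $X$ is finite because $G$ is bounded. By \eqref{eq:meanA}, $0\le\E G\le\eta^{-1}+\E A\le2N$. So \eqref{eq:top} and the Cauchy--Schwarz inequality give
\[
N\,\E[(z-2)G]=N(\E z-2)\,\E G+N\Cov(\lambda_1,G)\le2N^2\eta+\sqrt{2N}\,X\le2N^{4/3}+N+\tfrac12X^2 .
\]
Inserting this in \eqref{eq:loop} shows that $\E Q+\frac12X^2\le5N^{4/3}$. In particular,
\begin{equation}\label{eq:regularized}
\E\sqrt Q\le3N^{2/3},\qquad \E|G-N|\le4N^{2/3}.
\end{equation}

It remains to remove the shift $\eta$. Consider
\[
D:=\sum_{i=2}^N\left(\frac1{d_i}-f_i\right)=A-G+\eta^{-1},
\]
a sum of nonnegative terms. By \eqref{eq:meanA} and \eqref{eq:regularized}, $\E D\le N-\E G+\eta^{-1}\le5N^{2/3}$. Moreover,
\[
|A-N|\le|G-N|+\eta^{-1}+D,\qquad B\le\sqrt Q+D .
\]
The second inequality is the triangle inequality in $\ell^2$, followed by $\|\cdot\|_2\le\|\cdot\|_1$ for the terms of $D$. Taking expectations finishes the proof.
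\end{proof}

\subsection{The event on which the formula holds}\label{sec:event}

Write
\[
\delta=N^{-\frac13+\ep},
\]
and fix any $K>0$. As in \cite{CW}, let $\event$ be the event that
\begin{gather}
N^{-\ep}<n_1^2<\ep\log N,\label{eq:E1}\\
\left|\frac1N\sum_{i=2}^N\frac1{d_i}-1\right|\le K\delta,\qquad
\left|\frac1N\sum_{i=2}^N\frac{n_i^2}{d_i}-1\right|\le K\delta,\label{eq:E2}\\
\sum_{i=2}^N\frac1{(N^{2/3}d_i)^m}\le N^\ep,\qquad
\sum_{i=2}^N\frac{n_i^2}{(N^{2/3}d_i)^m}\le N^\ep\qquad(m=2,3).\label{eq:E3}
\end{gather}
The constant $K$ is left implicit in \cite{CW}. Every value is allowed here, and $C,N_0$ in Theorem \ref{thm:main} may depend on it. Our proof of \eqref{eq:main} uses neither the lower bound in \eqref{eq:E1} nor the case $m=3$. We keep them so that the probability bound concerns the original event.

\begin{lemma}\label{lem:event}
For fixed $\ep,K>0$ and all large $N$, we have $\PP(\event)\ge1-27N^{-\ep/4}$.
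\end{lemma}

\begin{proof}
Let $t=N^{\ep/4}$. By Lemma \ref{lem:gaps} and Markov's inequality, with probability at least $1-20/t$ both $|A-N|$ and $B$ are at most $tN^{2/3}$. Condition on such a matrix $M$.

The unweighted sums in \eqref{eq:E3} are at most $(N^{-2/3}B)^m\le t^3$. They are the conditional means of the two weighted sums, so each weighted sum exceeds $t^4=N^\ep$ with probability at most $1/t$.

The sum $\sum_{i\ge2}(n_i^2-1)/d_i$ has conditional mean $0$ and variance $2B^2$. Its absolute value is thus at most $t^2N^{2/3}$, except with probability at most $2/t^2$. When this bound holds, both left sides in \eqref{eq:E2} are at most $2t^2N^{-1/3}$, which is less than $K\delta=Kt^4N^{-1/3}$ for large $N$.

Finally, $\PP(|n_1|\le a)\le a$ and $\PP(|n_1|\ge a)\le2e^{-a^2/2}$ for $a>0$, so \eqref{eq:E1} fails with probability at most $3/t^2$. The failure probabilities add up to at most $27/t$.
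\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Lemma \ref{lem:event} gives \eqref{eq:prob}. For the rest of the paper we fix a disorder sample in $\event$ and a real number $s$ with $|s|\le\beta H+L$, and we take $N$ large. The threshold for $N$ and all implied constants depend only on $T,H,L,K,\ep$. We show that $R$ is close to $T$, and then that it can be replaced by $T$ in \eqref{eq:rep}.

\subsection{Mean and variance of $R$}

In terms of the $v_i$, conditions \eqref{eq:E2} and \eqref{eq:E3} give
\begin{equation}\label{eq:v}
\sum_{i=2}^Nv_i=T+O(\delta),\qquad
\sum_{i=2}^Nn_i^2v_i=T+O(\delta),\qquad
\sum_{i=2}^N(1+n_i^2)v_i^2\le2N^{-\frac23+\ep}\le2\delta^2 .
\end{equation}
In particular $v_2=\max_iv_i=O(\delta)$ and $\sum_i\mu_i^2=O(\delta^2)$. Since the $Y_i$ are independent Gaussians,
\begin{equation}\label{eq:moments}
\EY R=\sum_{i=2}^N(v_i+\mu_i^2)=T+O(\delta),\qquad
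\Var_sR=\sum_{i=2}^N(2v_i^2+4v_i\mu_i^2)=O(\delta^2).
\end{equation}
It follows that $\EY|R-T|=O(\delta)$.

\subsection{Computation of the generating function}

The function $F_s$ is singular at $r=1$, which corresponds to the equator $x_1=0$. To isolate the singularity, put
\begin{equation}\label{eq:w}
\kappa=\frac{1-T}{3},\qquad
w(r)=\begin{cases}(1-r)^{-1/2}&\text{if }1-\kappa<r<1,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
With $b=|sn_1|$, we claim that
\begin{equation}\label{eq:lip}
|F_s(r)-F_s(T)|\le\kappa^{-3/2}e^{2b}\bigl(|r-T|+w(r)\bigr)\qquad\text{for all }r\ge0 .
\end{equation}
On the interval $[0,1-\kappa]$, which contains $T$, this follows from $|F_s'|\le\kappa^{-3/2}(1+b)e^{b}$. For $r>1-\kappa$ it follows from $0\le F_s(r)\le e^bw(r)$, $0\le F_s(T)\le\kappa^{-1/2}e^b$ and $|r-T|\ge\kappa$.

Lemma \ref{lem:equator} below shows that $\EY w(R)=O(\delta)$. Setting $r=R$ in \eqref{eq:lip}, taking expectations and using $F_s(T)\ge1$, we obtain
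\[
\EY F_s(R)=F_s(T)\bigl(1+O(e^{2b}\delta)\bigr).
\]
Lemma \ref{lem:rep} and the second estimate in \eqref{eq:v} now give
\begin{equation}\label{eq:Z}
Z(s)=\frac{c_N}{\sqrt{1-T}}\;e^{Ts^2/2}\cosh\bigl(s|n_1|\sqrt{1-T}\bigr)\Bigl(1+O\bigl(e^{2|sn_1|}\delta\bigr)\Bigr).
\end{equation}
By \eqref{eq:E1}, $e^{C|n_1|}\le e^{C\sqrt{\ep\log N}}=N^{o(1)}$ for every fixed $C>0$. As $\ep<\frac13$, the error in \eqref{eq:Z} tends to zero uniformly. We may therefore divide \eqref{eq:Z} at $s=\beta H+\xi$ by \eqref{eq:Z} at $s=\beta H$. Since
\[
\frac T2\bigl((\beta H+\xi)^2-(\beta H)^2\bigr)=H\xi+\frac{T\xi^2}2
\qquad\text{and}\qquad \beta H+\xi=\frac{H+T\xi}{T},
\]
the ratio \eqref{eq:ratio} becomes \eqref{eq:main}, with $|\theta_N(\xi)|\le Ce^{C|n_1|}\delta$. For large $N$ this bound is at most $\delta^{1/7}=N^{-1/21+\ep/7}$, which is \eqref{eq:error}. \qed

\section{The contribution of the equator}\label{sec:equator}

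We now prove the estimate on $w$ used above. We keep the assumptions of Section \ref{sec:proof}, and use only \eqref{eq:v} and \eqref{eq:moments}.

\begin{lemma}\label{lem:equator}
On $\event$, uniformly for $|s|\le\beta H+L$, we have $\EY w(R)=O(\delta)$.
\end{lemma}

\begin{proof}
For $0\le r<1$,
\begin{equation}\label{eq:arcsine}
\int_\R w(r+y^2)\,\dd y\le\int_{y^2<1-r}\frac{\dd y}{\sqrt{1-r-y^2}}=\pi,
\end{equation}
and for $r\ge1$ the left side is zero. Write $R=R'+Y_2^2$, so that $R'$ is independent of $Y_2$, and let $\varphi$ be the density of $Y_2$. If $w(R)\ne0$, then $R>1-\kappa=T+2\kappa$, so either $R'>T+\kappa$ or $Y_2^2>\kappa$. In each case we integrate over $Y_2$ first and apply \eqref{eq:arcsine}. This gives
\begin{equation}\label{eq:split}
\EY w(R)\le\frac{\pi}{\sqrt{2\pi v_2}}\,\PY(R'>T+\kappa)+\pi\sup_{y^2>\kappa}\varphi(y).
\end{equation}

Consider the first term. The formulas in \eqref{eq:moments} show both that $\Var_sR=O(\delta^2)$ and that $\Var_sR\le4v_2\,\EY R=O(v_2)$. The geometric mean of these two bounds is $O(\delta\sqrt{v_2})$. Since $R'\le R$, and $\EY R\le T+\kappa/2$ for large $N$, Chebyshev's inequality yields
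\[
\PY(R'>T+\kappa)\le4\kappa^{-2}\Var_sR=O(\delta\sqrt{v_2}).
\]
So the first term in \eqref{eq:split} is $O(\delta)$.

For the second term, note that $|\mu_2|=O(\delta)$ is at most $\sqrt\kappa/2$ for large $N$. Hence
\[
\sup_{y^2>\kappa}\varphi(y)\le\frac{e^{-\kappa/(8v_2)}}{\sqrt{2\pi v_2}}=O(v_2)=O(\delta).\qedhere
\]
\end{proof}

\end{document}
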